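\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\he}{\widehat{\mathbf{e}}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\li}{\lambda_{init}}
\newcommand{\zm}{\zeta_{min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf A short proof of selection consistency\\ for multivariate conditional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

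\begin{abstract}
Multivariate conditional regression (Wang, 2013) estimates the sign patterns of a coefficient matrix and of the error precision matrix by fitting one adaptive Lasso per response. We give a short, self-contained proof of its selection consistency in diverging dimension. The proof applies one deterministic lemma three times. False selections are excluded by the triangle inequality, with no candidate solution, no inverse Gram matrix and no irrepresentable condition. The theorem as printed in 2013 is false. We prove it with corrected ranges for the tuning parameters, under the design and signal strength conditions of the original proof, and with a finite-sample probability bound. Three examples explain the corrections.
\end{abstract}

\section{Introduction}

When many responses are regressed on many covariates, two sparse structures are of interest. The coefficient matrix records which covariates act on which responses, and the precision matrix of the errors records which responses remain conditionally dependent. Both can be estimated by penalizing the joint likelihood (Rothman et al., 2010; Yin and Li, 2011), but that problem is not convex. Wang (2013) instead regresses each response on the covariates and on the Lasso residuals of the other responses, using the adaptive Lasso of Zou (2006). The main theorem of that paper asserts that both sign patterns are recovered with probability tending to one under a restricted eigenvalue condition.

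The usual proof of such a result is the primal-dual witness argument (Zhao and Yu, 2006; Wainwright, 2009). One solves the optimality equations on the true support, checks the other coordinates through an irrepresentable condition, and rules out other minimizers. Zhou et al.\ (2009) carried this out for the adaptive Lasso, and Wang's proof extends their argument to estimated residuals, importing four of their lemmas and the Lasso bounds of Bickel et al.\ (2009). Later analyses of weighted Lasso estimators follow the same route (Kock and Callot, 2015; Decl\`eves et al., 2026). The closest argument to ours is that of van de Geer et al.\ (2011), for a single regression with fixed design. They prove a second oracle inequality for the adaptive stage and convert it into a bound on the number of false selections.

In this paper, the selection step is reduced to two inequalities between two vectors, from which the triangle inequality gives the conclusion for every minimizer. Neither a witness nor a second oracle inequality is needed. The same two inequalities control the initial estimates, and the only results we import are the normal and chi-square tail bounds.

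Several ingredients are not ours. The sum of the two inequalities is the familiar basic inequality; see Lemma 1 of Huang and Zhang (2012), which also retains the sign information off the support. The bound for the initial estimates follows Bickel et al.\ (2009), with the Gram matrix perturbed entrywise as in Zhou et al.\ (2009). The order of the separation that we require between the weights appears in Zhou et al.\ (2009) and van de Geer et al.\ (2011). Comparing residual and error covariances entry by entry is a device from two-stage estimation, as in Cai et al.\ (2013).

The statement itself needs repair. The conditions printed in Theorem 1 of Wang (2013) contradict one another for well-conditioned models with bounded coefficients, and they hold in some models where no estimator is selection consistent. What we prove is therefore a corrected theorem, and each change is listed in Section 4. Our comments concern the arXiv version; we have not compared the journal text of 2015.

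Sections 2 and 3 recall the model and the estimator. Section 4 states the theorem, Section 5 gives the examples, and Section 6 concludes. The whole proof is in the Appendix.

\section{Preliminaries}

Let $\bX=(\bx^1,\ldots,\bx^p)$ be a fixed $n\times p$ matrix, and let the responses $\bY=(\by^1,\ldots,\by^q)$ follow
\[
\bY=\bX\bB^*+\be,\qquad \bB^*=(\beta_1^*,\ldots,\beta_q^*),\qquad \be=(\be^1,\ldots,\be^q).
\]
The rows of $\be$ are independent $N_q(0,\bSigma^*)$ vectors, where $\bSigma^*=(\sigma^*_{sk})$ is positive definite with unit diagonal and has inverse $\bOmega^*=(\omega^*_{sk})$. An index $-k$ means that the $k$-th response is left out. The population regression of one error on the others is
\begin{equation}
\be^k=\be^{-k}\gamma_k^*+\beps_k,\qquad \gamma^*_{sk}=-\omega^*_{sk}/\omega^*_{kk},
\label{eqn:node}
\end{equation}
where $\beps_k$ is independent of $\be^{-k}$ and its entries have variance at most one. Thus the signs of $\bB^*$ and $\bOmega^*$ are determined by those of the stacked vectors $\zeta_k^*=(\beta_k^{*T},\gamma_k^{*T})^T$.

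For $f,g\in\mathbb{R}^n$ we write $\ip{f}{g}=n^{-1}f^Tg$ and $\|f\|_n=\ip{f}{f}^{1/2}$. For a vector $h$ and an index set $S$, the vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere.

\section{Methodology}

The estimator of Wang (2013) has tuning parameters $\li$ and $\lambda_n$ and is computed in two steps.

\medskip\noindent{\it Step 1.} For each $k$, fit the separate Lasso regressions
\begin{align}
\tilde\beta_k&\in\arg\min_{\beta}~\|\by^k-\bX\beta\|_2^2+\li\|\beta\|_1,\qquad \he^k=\by^k-\bX\tilde\beta_k,\label{eqn:initb}\\
\tilde\gamma_k&\in\arg\min_{\gamma}~\|\he^k-\he^{-k}\gamma\|_2^2+\li\|\gamma\|_1.\label{eqn:initg}
\end{align}
{\it Step 2.} With $\tilde\zeta_k=(\tilde\beta_k^T,\tilde\gamma_k^T)^T$, compute
\begin{equation}
\widehat\zeta_k=(\widehat\beta_k^T,\widehat\gamma_k^T)^T\in\arg\min_{\zeta}~\|\by^k-(\bX,\he^{-k})\zeta\|_2^2+\lambda_n\sum_j\frac{|\zeta_j|}{|\tilde\zeta_{jk}|},
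\label{eqn:final}
\end{equation}
where a coordinate with $\tilde\zeta_{jk}=0$ is held at zero.

\medskip
Set $\widehat\bB=(\widehat\beta_1,\ldots,\widehat\beta_q)$. The pattern $\sgn(\widehat\bOmega)$ has positive diagonal and off-diagonal entries $-\sgn(\widehat\gamma_{sk})$, symmetrized by either rule of Meinshausen and B\"uhlmann (2006). Neither rule alters a correct pattern.

Wang specifies $\tilde\gamma_k$ as a separate Lasso estimate without displaying its criterion, and (\ref{eqn:initg}) is our reading. The proof uses $\tilde\gamma_k$ only through the error bound (\ref{eqn:gamma}), so any other choice satisfying that bound is also covered.

\section{Asymptotic properties}

Let $\bM$ be the block diagonal matrix with blocks $n^{-1}\bX^T\bX$ and $\bSigma^*$, and let $L=\log(p+q)$. Let $d\geq1$ be the largest support size of the $\zeta_k^*$, and $\zm$ the smallest absolute value of their nonzero entries. We use two design conditions.
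\begin{enumerate}
\item[(A1)] The diagonal entries of $\bM$ are at most a constant $a_1$. In particular $a_1\geq1$.
\item[(A2)] There is a finite $K$ such that $\alpha^T\bM\alpha\geq K^{-2}\|\alpha_J\|_2^2$ whenever $|S|\leq d$ and $\|\alpha_{S^c}\|_1\leq3\|\alpha_S\|_1$. Here $J$ consists of $S$ and the indices of the $d$ largest $|\alpha_j|$ outside $S$.
\end{enumerate}
Condition (A1) is weaker than Wang's, which bounds the largest eigenvalue of $\bM$ and the rows of $\bX$. Condition (A2) is Wang's, and we take the smallest such $K$, denoted there by $K(d,d,3,\bM)$.

Let $\Lambda$ be the minimum of $\alpha^T\bM\alpha$ over unit vectors with at most $d$ nonzero entries, and put
\[
G=1+\max_k\|\gamma_k^*\|_1,\qquad \rho_n=\frac{dK^2\li}{n\Lambda^{1/2}}.
\]
Taking variances in (\ref{eqn:node}) gives $\Lambda\|\gamma_k^*\|_2^2\leq1$. Together with (A2) and $\sigma^*_{ss}=1$, this yields
\begin{equation}
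K^{-2}\leq\Lambda\leq1,\qquad G\leq2(d/\Lambda)^{1/2}.
\label{eqn:easy}
\end{equation}
All of these quantities except $a_1$ may vary with $n$.

\begin{theorem}\label{thm:sel}
(Selection consistency) Assume (A1), (A2) and
\begin{gather}
\zm\geq12a_1^{1/2}\rho_n,\label{eqn:signal}\\
40(a_1nL)^{1/2}\leq\li\leq\frac{n}{48dK^2G},\label{eqn:range0}\\
12a_1^{1/2}G\rho_n\li\leq\lambda_n\leq\frac{n\Lambda\zm^2}{4d^{1/2}}.\label{eqn:range1}
\end{gather}
Then, however the minimizers in (\ref{eqn:initb})--(\ref{eqn:final}) are chosen,
\[
P\big(\sgn(\widehat\bB)\neq\sgn(\bB^*)~\mbox{or}~\sgn(\widehat\bOmega)\neq\sgn(\bOmega^*)\big)
\leq8\exp\Big(-\frac{\li^2}{1500a_1n}\Big)\leq\frac{8}{p+q}.
\]
In particular, this probability tends to zero if $p+q\to\infty$, or more generally if $\li^2/n\to\infty$.
\end{theorem}

The range (\ref{eqn:range1}) is never empty under (\ref{eqn:signal}), since by (\ref{eqn:easy}) the ratio of its endpoints is at most $96a_1^{1/2}(\rho_n/\zm)^2<1$. If $d$, $K$ and $1/\zm$ are bounded, all the conditions can be met whenever $\log(p+q)=o(n)$.

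For comparison, the rate conditions printed in Wang (2013) are
\begin{gather}
(n\zm\Lambda)^{-1}\max\Big(d\li\Lambda^{1/2}K^2,\ \frac{\lambda_nd^{1/2}}{\Lambda},\ \frac{d^{1/2}\li}{n},\ (ndL)^{1/2},\ \frac{dK}{n\li^2}\Big)\to0,\tag{W1}\\
n^{-1/2}d\li\to0,\tag{W2}\\
L^{-1}\min\big(n^{-3}\lambda_n^2d\li^2K^4,\ n\Lambda\zm^2\big)\to\infty,\tag{W3}\\
(n\Lambda)^{-1}d\li\max\big(1,\ (L/n)^{1/2},\ \li/n\big)\to0.\tag{W4}
\end{gather}
There $\zm$ is defined with $\omega^*_{sk}$ in the statement, but with $\gamma^*_{sk}$, as here, in the proof. By (W2) and the second term of (W1), the first term in (W3) is $o(\zm^2\Lambda^4K^4/d^2)$. Hence these conditions cannot all hold when $K$ and $\zm$ are bounded. When $K$ diverges they can hold, and Example 1 shows that the conclusion may then fail. Our conditions correspond to them as follows.
\begin{enumerate}
\item The first term of (W1) says exactly that $\rho_n/\zm\to0$, which implies the signal condition (\ref{eqn:signal}) for large $n$.

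\item The range (\ref{eqn:range0}) replaces (W2) and is disjoint from it. This is the main correction. The Lasso bounds quoted in the original proof require $\li$ to be at least of order $(nL)^{1/2}$, which (W2) forbids. Example 2 shows that this order cannot be lowered in Theorem \ref{thm:sel}. We do not claim that the upper limit in (\ref{eqn:range0}) is necessary. If $\zm\leq1$, then (\ref{eqn:easy}), (\ref{eqn:signal}) and the lower limit give $48K^2G<n^{1/2}$, so our upper limit exceeds the limit $n^{1/2}/d$ in (W2).

\item The upper limit in (\ref{eqn:range1}) corresponds to the second term of (W1), with $\lambda_nd^{1/2}/\zm$ in place of $\lambda_nd^{1/2}/\Lambda$. This is the form required by Lemma 1 of Wang (2013), and Example 2 shows that the change is needed.

\item The lower limit in (\ref{eqn:range1}) is weaker than (W3) when $\li\asymp(nL)^{1/2}$ and $\zm\leq1$. Indeed, (W3) and (\ref{eqn:easy}) then give $\lambda_n\rho_n/(G\li)\to\infty$, while $\rho_n\leq1$. Example 3 shows that our limit can be sharp up to a constant.
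\end{enumerate}
The other terms of (W1)--(W4) are not used. The proviso $\zm\leq1$ holds whenever $\bOmega^*$ is not diagonal, since $\gamma^*_{sk}\gamma^*_{ks}=(\omega^*_{sk})^2/(\omega^*_{ss}\omega^*_{kk})<1$.

\section{Examples}

The examples concern the hypotheses only and play no part in the proof. They use vectors $\phi^0,\phi^1,\ldots$ that are centered, uniformly bounded and orthonormal for $\ip{\cdot}{\cdot}$, such as $\phi_i^j=2^{1/2}\cos(2\pi(j+1)i/n)$ with $j+1<n/2$.

\subsection{A counterexample to the printed statement}

\noindent{\it Example 1.} Take $p=2$, $q=n$, $\bSigma^*=\mathbf I$, $\varepsilon=n^{-5/4}$ and
\[
\bx^1=\phi^0,\qquad \bx^2=(1-\varepsilon)\phi^0+(2\varepsilon-\varepsilon^2)^{1/2}\phi^1.
\]
Consider two models, in which the only nonzero entry of $\bB^*$ is $\beta^*_{11}=1$ and $\beta^*_{21}=1$ respectively. Both satisfy Wang's design conditions with $a_1=2$, and $d=\Lambda=\zm=1$ under either definition of $\zm$. The smallest eigenvalue of $\bM$ is $\varepsilon$, with eigenvector $(1,-1,0,\ldots,0)^T$, so $K^2=n^{5/4}$.

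Let $\li=n^{-1/2}$ and $\lambda_n=n^{7/8}$. The five ratios in (W1) are $n^{-1/4}$, $n^{-1/8}$, $n^{-5/2}$, $(L/n)^{1/2}$ and $n^{-3/8}$. The expressions in (W2), (W3) and (W4) are $n^{-1}$, $n^{1/4}/L$ and $n^{-3/2}$. So all the printed conditions hold.

However, the Kullback--Leibler divergence between the two laws of $\bY$ is $\|\bx^1-\bx^2\|_2^2/2=n^{-1/4}$, so their total variation distance tends to zero. As the sign patterns differ, the two error probabilities of any estimator sum to at least $1-o(1)$. The printed theorem thus fails for one of the two models, whatever initial estimates are used.

\subsection{The ranges of the tuning parameters}

\noindent{\it Example 2.} Take $q=d=1$ and $\bx^j=\phi^j$, with $p\to\infty$ and $p=o(n^{1/2})$, so that $K=\Lambda=G=1$. The variables $c_j=\ip{\bx^j}{\by^1}$ are independent $N(\beta^*_{j1},1/n)$. Both steps are soft thresholding, and covariate $j$ is selected exactly when
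\[
|c_j|\,(2n|c_j|-\li)>\lambda_n.
\]
If $n\zm^2\to\infty$ and $\lambda_n\geq3n\zm^2$, the true covariate is missed with probability tending to one. Condition (W1) asks of $\lambda_n$ only that it be $o(n\zm)$, which permits this when $\zm\to0$.

Next let $\zm=1$, $\lambda_n=L$ and $\li=o((nL)^{1/2})$. For large $n$, every condition of Theorem \ref{thm:sel} holds except the lower limit on $\li$. The largest $|c_j|$ among the null covariates is $(1+o_p(1))(2L/n)^{1/2}$, which makes the left side $(4+o_p(1))L$. A null covariate is therefore selected with probability tending to one.

\medskip\noindent{\it Example 3.} Fix $m\geq4$ and number the variables from zero. Let $\bx^j=\phi^j$ for $1\leq j\leq m$ and $\bx^0=\phi^0+m^{-1/2}\sum_{j=1}^m\phi^j$. Responses $0,\ldots,m$ all have coefficient vector $(0,1,\ldots,1)^T$. Errors $1,\ldots,m$ are independent, and error $0$ has correlation $m^{-1/2}/2$ with each. Add independent pure noise responses so that $q=n$. The eigenvalues of $\bM$ lie in $[1/3,3]$, and $d=2m$, $G=1+m^{1/2}/2$ and $\gamma^*_{s0}=m^{-1/2}/2$ for $1\leq s\leq m$. Choose
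\[
\li=40(3nL)^{1/2},\qquad \lambda_n=\frac{m^{3/2}\li^2}{20n}\geq\frac{G\rho_n\li}{220}.
\]
For large $n$, only the lower limit in (\ref{eqn:range1}) fails, and it fails by a factor bounded independently of $m$.

Put $t=\li/(2n)$ and $\theta=(m^{1/2}-1)t$. For $s\leq m$, the linear equations $\ip{\bx^j}{\he^s}=t$, $0\leq j\leq m$, give
\[
\ip{\phi^0}{\he^s}=-\theta,\qquad \tilde\beta_{0s}=\theta(1+o_p(1)),\qquad \tilde\beta_{js}=1+o_p(1)\quad(j\geq1).
\]
With probability tending to one these coefficients are all positive, and hence solve (\ref{eqn:initb}).

Suppose that $\widehat\zeta_0$ has the correct signs, and let $R$ be its residual. The $2m$ active weights are bounded, by (\ref{eqn:beta}) and (\ref{eqn:gamma}) below, which do not involve $\lambda_n$. The optimality equations for these coordinates therefore give $\widehat\zeta_0-\zeta_0^*=o_p(1)$, as well as $\ip{\bx^j}{R}>0$ for $j\geq1$. Optimality in the coordinate of $\bx^0$ then requires
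\[
\frac{\lambda_n}{2n\tilde\beta_{00}}\geq\ip{\bx^0}{R}\geq\ip{\phi^0}{R}=\ip{\phi^0}{\be^0}+\theta\sum_{s=1}^m\widehat\gamma_{s0}=\theta\big(m^{1/2}/2+o_p(1)\big).
\]
Since $\theta^2\geq mt^2/4$, this forces $\lambda_n\geq(1+o_p(1))m^{3/2}\li^2/(16n)$. Hence the probability of correct signs tends to zero.

\section{Summary}

Selection consistency of multivariate conditional regression follows from one union bound and three uses of one lemma. The errors enter only through their inner products with the covariates and with one another, and everything after the union bound is deterministic. The printed conditions on the tuning parameters had to be corrected, chiefly by raising the initial penalty to the noise level. Wang's second theorem, on asymptotic normality, also assumes (W2) and is not treated here.

\section*{Appendix}

\noindent{\bf Proof of Theorem \ref{thm:sel}:} We apply Lemma \ref{lem:main}, stated after this proof, to (\ref{eqn:initb}), (\ref{eqn:initg}) and (\ref{eqn:final}) in turn, dividing each criterion by $2n$. Put
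\[
t=\frac{\li}{2n},\qquad \tau=\frac{\lambda_n}{2n},\qquad \delta=3K^2d^{1/2}t,\qquad \kappa=2(a_1d/\Lambda)^{1/2}.
\]
Then $\kappa\geq\max(2,G)$ by (\ref{eqn:easy}), and (\ref{eqn:signal})--(\ref{eqn:range1}) give
\begin{equation}
4\kappa\delta\leq\zm,\qquad 96dK^2Gt\leq1,\qquad 4\kappa\delta Gt\leq\tau\leq\frac{\Lambda\zm^2}{8d^{1/2}}.
\label{eqn:cond}
\end{equation}

Let $\mathcal T$ be the event that all the variables
\[
\ip{\bx^j}{\be^s},\qquad \ip{\be^s}{\be^l}-\sigma^*_{sl},\qquad \ip{\be^s}{\beps_k}\quad(s\neq k)
\]
are at most $t/4$ in absolute value. They have mean zero, and there are at most $2(p+q)^2$ of them. Those of the first kind are normal with variance at most $a_1/n$. By the identity $4\ip{f}{g}=\|f+g\|_n^2-\|f-g\|_n^2$, the others have the form $v_1(Q_1-1)-v_2(Q_2-1)$ with $nQ_i\sim\chi_n^2$, $v_i\geq0$ and $v_1+v_2\leq1$. We use $P(|N(0,1)|>x)\leq2e^{-x^2/2}$ and, for $0<x<1$, $P(|Q_i-1|>x)\leq2e^{-nx^2/8}$ (Wainwright, 2019, Chapter 2). With the lower limit in (\ref{eqn:range0}), they give
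\[
P(\mathcal T^c)\leq8(p+q)^2\exp\Big(-\frac{\li^2}{512a_1n}\Big)\leq8\exp\Big(-\frac{\li^2}{1500a_1n}\Big)\leq\frac8{p+q}.
\]
It remains to show that all signs are correct on $\mathcal T$.

First, in (\ref{eqn:initb}) the Gram matrix is a block of $\bM$ and the noise is $\be^k$. Lemma \ref{lem:main}(i) with $a=3t/2$ and $b=t/2$ gives, for every $k$,
\begin{equation}
\|\tilde\beta_k-\beta_k^*\|_\infty\leq\delta,\qquad \|\tilde\beta_k-\beta_k^*\|_1\leq12dK^2t\leq\frac1{8G}.
\label{eqn:beta}
\end{equation}

Next, let $v$ be any column of $\be$ or $\he$. Then $|\ip{\bx^j}{v}|\leq t$ for all $j$, by the definition of $\mathcal T$ or by optimality in (\ref{eqn:initb}). Since $\be^s-\he^s=\bX(\tilde\beta_s-\beta_s^*)$, (\ref{eqn:beta}) gives $|\ip{\be^s-\he^s}{v}|\leq t/(8G)$. So replacing one or both errors in $\ip{\be^s}{\be^l}$ by residuals changes it by at most $t/(4G)$. It follows that the Gram matrix of $(\bX,\he)$ differs from $\bM$ by at most $t\leq(32dK^2)^{-1}$ in each entry. Comparing with $\ip{\be^s}{\beps_k}$ term by term, we also get
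\begin{equation}
|\ip{\he^s}{v-\he^{-k}\gamma_k^*}|\leq\frac t4+(1+\|\gamma_k^*\|_1)\frac{t}{4G}\leq\frac t2
\qquad\mbox{for } s\neq k,~v\in\{\be^k,\he^k\}.
\label{eqn:score}
\end{equation}
The noise in (\ref{eqn:initg}) is $\he^k-\he^{-k}\gamma_k^*$. Thus Lemma \ref{lem:main}(i) applies with the same $a$ and $b$, and
\begin{equation}
\|\tilde\gamma_k-\gamma_k^*\|_\infty\leq\delta.
\label{eqn:gamma}
\end{equation}

Finally, the noise in (\ref{eqn:final}) is $\be^k-\he^{-k}\gamma_k^*$. Its inner product with each column of $(\bX,\he^{-k})$ is at most $Gt$ in absolute value, by $|\ip{\bx^j}{v}|\leq t$ and (\ref{eqn:score}). By (\ref{eqn:beta}) and (\ref{eqn:gamma}), $|\tilde\zeta_{jk}|$ is at least $\zm-\delta\geq\zm/2$ on the support of $\zeta_k^*$, and at most $\delta$ off it. We may therefore take $a=2\tau/\zm+Gt$ and $b=\tau/\delta-Gt$. By (\ref{eqn:cond}),
\[
\kappa a+Gt<\frac{2\kappa\tau}{\zm}+2\kappa Gt\leq\frac{\tau}{2\delta}+\frac{\tau}{2\delta},
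\]
that is, $b>\kappa a$. Lemma \ref{lem:main}(ii) shows that $\widehat\zeta_k$ vanishes off the support of $\zeta_k^*$ and, using $G\leq\kappa$ and $\Lambda^{-1}\leq K^2$, that
\[
\|\widehat\zeta_k-\zeta_k^*\|_2\leq\frac{4d^{1/2}\tau}{\Lambda\zm}+\frac{2d^{1/2}Gt}{\Lambda}\leq\frac{\zm}2+\frac{2\kappa\delta}{3}<\zm.
\]
Hence $\sgn(\widehat\zeta_k)=\sgn(\zeta_k^*)$ for every $k$. \hfill$\Box$

\begin{lemma}\label{lem:main}
Assume (A1) and (A2). Let $\by=\bZ\zeta^*+\bw$, where $\zeta^*$ has support $S$ with $|S|\leq d$, and $n^{-1}\bZ^T\bZ$ differs from a principal submatrix of $\bM$ by at most $(32dK^2)^{-1}$ in each entry. Let $\zeta^*+h$ be any minimizer of $\frac12\|\by-\bZ\zeta\|_n^2+\sum_jt_j|\zeta_j|$, where $0<t_j\leq\infty$. Suppose that $a,b\in(0,\infty)$ and the columns $\bz^j$ of $\bZ$ satisfy
\[
t_j+|\ip{\bz^j}{\bw}|\leq a\quad(j\in S),\qquad t_j-|\ip{\bz^j}{\bw}|\geq b\quad(j\notin S).
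\]
\begin{enumerate}
\item[(i)] If $b\geq a/3$, then $\|h\|_\infty\leq2K^2d^{1/2}a$ and $\|h\|_1\leq8K^2da$.
\item[(ii)] If $b>2(a_1d/\Lambda)^{1/2}a$, then $h_{S^c}=0$ and $\|h\|_2\leq2d^{1/2}a/\Lambda$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:main}:} Put $f=\bZ h_S$ and $g=\bZ h_{S^c}$. If $t_j=\infty$, then $j\notin S$ and $h_j=0$. For every other $j$, optimality gives $\ip{\bz^j}{f+g}=\ip{\bz^j}{\bw}-t_js_j$, where $|s_j|\leq1$, and $s_jh_j=|h_j|$ if $j\notin S$. Multiplying by $h_j$ and summing over $S$ and $S^c$ separately, we obtain
\begin{equation}
\ip{f}{f+g}\leq a\|h_S\|_1,\qquad \ip{g}{f+g}\leq-b\|h_{S^c}\|_1.
\label{eqn:two}
\end{equation}
Moreover, for any $\alpha$, padded with zeros when multiplied by $\bM$,
\begin{equation}
\big|\,\|\bZ\alpha\|_n^2-\alpha^T\bM\alpha\,\big|\leq\frac{\|\alpha\|_1^2}{32dK^2}.
\label{eqn:gram}
\end{equation}

(i) The sum of the inequalities (\ref{eqn:two}) is $\|\bZ h\|_n^2\leq a\|h_S\|_1-b\|h_{S^c}\|_1$. Hence $\|h_{S^c}\|_1\leq3\|h_S\|_1$, and $\|h\|_1\leq4d^{1/2}\|h_J\|_2$ with $J$ as in (A2). By (A2) and (\ref{eqn:gram}),
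\[
\frac{\|h_J\|_2^2}{2K^2}\leq\|\bZ h\|_n^2\leq ad^{1/2}\|h_J\|_2.
\]
Both bounds follow, since $\|h\|_\infty\leq\|h_J\|_2$.

(ii) By (\ref{eqn:gram}) and (\ref{eqn:easy}), $\|f\|_n^2\geq\Lambda\|h_S\|_2^2/2$ and $\|\bz^j\|_n^2\leq2a_1$. Thus $\|h_S\|_1\leq(2d/\Lambda)^{1/2}\|f\|_n$ and $\|g\|_n\leq(2a_1)^{1/2}\|h_{S^c}\|_1$. With $c=(2d/\Lambda)^{1/2}a$ we have $b>(2a_1)^{1/2}c$, so (\ref{eqn:two}) gives
\[
\ip{f}{f+g}\leq c\|f\|_n,\qquad \ip{g}{f+g}\leq-c\|g\|_n,
\]
and the second inequality is strict if $h_{S^c}\neq0$. Adding them and using the triangle inequality,
\[
\|f+g\|_n^2\leq c\,(\|f\|_n-\|g\|_n)\leq c\,\|f+g\|_n.
\]
So $\|f+g\|_n\leq c$, and the Cauchy--Schwarz inequality gives $\ip{g}{f+g}\geq-c\|g\|_n$. The second inequality is therefore not strict, and $h_{S^c}=0$. Then $\|f\|_n\leq c$, whence $\|h\|_2\leq(2/\Lambda)^{1/2}c=2d^{1/2}a/\Lambda$. \hfill$\Box$

\section*{References}
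{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.} {\bf 37}, 1705--1732.
\item Cai, T. T., Li, H., Liu, W. and Xie, J. (2013). Covariate-adjusted precision matrix estimation with an application in genetical genomics. {\it Biometrika} {\bf 100}, 139--156.
\item Decl\`eves, A., Boursier, E. and Flammarion, N. (2026). Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.
\item Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. {\it J. Mach. Learn. Res.} {\bf 13}, 1839--1864. arXiv:1112.6363.
\item Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. {\it J. Econometrics} {\bf 186}, 325--344.
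\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. {\it Ann. Statist.} {\bf 34}, 1436--1462.
\item Rothman, A. J., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. {\it J. Comput. Graph. Statist.} {\bf 19}, 947--962.
\item van de Geer, S., B\"uhlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). {\it Electron. J. Statist.} {\bf 5}, 688--749. arXiv:1001.5176.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inform. Theory} {\bf 55}, 2183--2202.
\item Wainwright, M. J. (2019). {\it High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.
\item Wang, J. (2013). Joint estimation of sparse multivariate regression and conditional graphical models. arXiv:1306.4410. Journal version: {\it Statist. Sinica} {\bf 25} (2015), 831--851.
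\item Yin, J. and Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. {\it Ann. Appl. Statist.} {\bf 5}, 2630--2650.
\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. {\it J. Mach. Learn. Res.} {\bf 7}, 2541--2563.
\item Zhou, S., van de Geer, S. and B\"uhlmann, P. (2009). Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. arXiv:0903.2515.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. {\it J. Amer. Statist. Assoc.} {\bf 101}, 1418--1429.
\end{list}}

\end{document}
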